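# Submodular Load Balancing with Private Costs: Tight Communication Bounds for Robust, Average, and Mixed Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei, Iyer, Wang, Bai and Bilmes studied how to split $n$ items into $m$ blocks so as to minimize a mixture of the largest and the average of $m$ monotone submodular costs. For the robust objective they gave a factor $m$ and a matching lower bound for value queries. In their hard instances all costs are equal, so any agent who knows its own cost function can solve them alone. We ask what can be achieved when every agent knows its own function, computation is free, and only communication is limited.

For every fixed $m$ and $\epsilon>0$, we show that a factor $m-\epsilon$ requires $2^{n^{\Omega(1)}}$ bits. More generally, for every mixture, the best factor attainable with polynomial communication is exactly the integrality gap of the Lovász-extension relaxation. For the average objective this is $m/2$. The bounds are unconditional, and they apply to every kind of query with short answers. They contrast with submodular welfare, where stronger queries are known to help. The main tool is an exponentially large family of submodular boundary measures under which sets that are cheap for different agents are almost independent. When $m$ is unrestricted, communication does help: the optimal robust factor is $\Theta(\log n)$, against $\Omega(\sqrt{n/\log n})$ for value queries.

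## 1 Introduction

Many partitioning tasks are assignment tasks. A set $V$ of $n$ items is divided into blocks $S_1,\dots,S_m$, block $i$ goes to agent $i$, and that agent evaluates it with its own cost function $f_i$. A partition may be judged by its worst block, by its average block, or by something in between. Wei et al. (2015) treat all of these at once in what they call Problem 2:

$$
\text{Problem 2:}\qquad \min_{(S_1,\dots,S_m)}\ \Big[(1-\lambda)\max_i f_i(S_i)+\frac{\lambda}{m}\sum_{i=1}^m f_i(S_i)\Big].
$$

Here $m\ge2$, the parameter $\lambda\in[0,1]$ is rational, and blocks may be empty. Each $f_i$ is normalized ($f_i(\emptyset)=0$), monotone and submodular. The robust case $\lambda=0$ is *submodular load balancing* (SLB). The average case $\lambda=1$ is *monotone submodular cost allocation*. An instance is *homogeneous* if all the $f_i$ are equal, and *heterogeneous* otherwise.

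We first describe the model and earlier work. Section 2 treats the robust case, Section 3 treats general $\lambda$, and Section 4 concludes. All proofs are in the Appendix.

### 1.1 Partitioning among Agents Who Know Their Own Costs

A value oracle reveals one number $f_i(S)$ at a time. An agent who knows $f_i$ can say much more. It can name the largest bundle that fits a budget, or describe the best $m$-partition under its own cost. The value-oracle lower bounds for SLB work by hiding exactly this information. They leave open whether load balancing is still hard once the only difficulty is coordination.

We therefore use the blackboard model of communication. Agent $i$ knows $f_i$, whose values are integers of $\mathrm{poly}(n)$ bits after a common scaling. The agents share random bits, compute without limit, and write messages that everyone can read. A protocol *has factor $\alpha$* if, on every instance, with probability at least $2/3$ it announces a partition of value at most $\alpha\cdot\mathrm{OPT}$. Its cost is the number of bits written.

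This model can simulate any algorithm whose queries are each addressed to one $f_i$ and answered with $\mathrm{poly}(n)$ bits. Homogeneous instances are trivial in it, since agent 1 can announce an optimal partition.

### 1.2 Special Cases and Related Previous Work

**Problem 2.** For $\lambda=0$, Svitkina and Fleischer (2008) show that polynomially many value queries cannot give a factor $o(\sqrt{n/\log n})$. Wei et al. (2015) obtain a factor $m$ for all $\lambda$ by rounding the Lovász-extension relaxation. For $\lambda=0$ and $m=o(\sqrt{n/\log n})$, they also rule out $(1-\epsilon)m$ with value queries. Both lower bounds use homogeneous instances.

For $\lambda=1$, a factor $O(\log n)$ is known (Svitkina and Tardos, 2010; Chekuri and Ene, 2011). Mizutani (2025) shows that the integrality gap for fixed $m$ is $m/2$, building on results of Lovász and of Aharoni, Holzman and Krivelevich on covers of partite hypergraphs. He proves matching hardness under the Unique Games Conjecture. Those instances have short descriptions, so they too are easy for protocols. We know of no earlier communication lower bound for Problem 2.

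**Communication in related problems.** In submodular welfare, value queries are provably weaker than protocols. With two agents they cannot beat $3/4$ (Mirrokni et al., 2008), whereas demand queries give $13/17$ (Feige and Vondrák, 2010). Dobzinski and Vondrák (2012) prove communication barriers of $17/18$ for two agents and $1-1/(2e)$ in general, both for welfare and for max-min allocation. Plaut and Roughgarden (2017) study the communication needed to divide goods fairly. Nisan (2002) gives logarithmic upper and lower bounds for covering with arbitrary private set families.

| Problem 2 | Approximation factor |
|---|---|
| Any $\lambda$, relaxation and rounding (Wei et al.) | $m$ |
| $\lambda=1$ (Mizutani) | $m/2$ |
| Any $\lambda$, LevelRound\* | $\Gamma(m,\lambda)$ |
| Any $\lambda$, BudgetGreed\* | $O(\log n)$ |
| $\lambda=0$, hardness for value queries (Wei et al.) | $m-\epsilon$ |
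| $\lambda=1$, Unique Games hardness (Mizutani) | $m/2-\epsilon$ |
| $\lambda=0$, hardness for communication\* | $m-\epsilon$ |
| $\lambda=1$, hardness for communication\* | $m/2-\epsilon$ |
| Any $\lambda$, hardness for communication\* | $\Gamma(m,\lambda)-\epsilon$ |
| $\lambda=0$, $m=n^{1/3}$, hardness for communication\* | $\Omega(\log n)$ |

*Table 1: Earlier results and results proved here (\*). $\Gamma(m,\lambda)$ is the integrality gap defined in Section 3. In all hardness rows but the last, $m$ is fixed.*

### 1.3 Our Contributions

We show that the factor $m$ of Wei et al. is optimal for SLB among all protocols with polynomial communication (Theorem 1). This follows from a lifting theorem that turns any integrality gap of the Lovász relaxation into a communication lower bound (Theorem 6). Together with a simple rounding step, the lifting theorem identifies the optimal factor for every fixed $m$ and every $\lambda$ (Theorem 7).

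The obstacle is the following. A reduction from set disjointness needs exponentially many bundles, each of which can be made cheap or expensive independently of the others. Balcan and Harvey (2018) construct such submodular functions when the bundles are nearly disjoint. With few agents, however, the bundles have constant density and overlap heavily, and submodularity then forces their unions and intersections to be cheap as well.

We apply the Balcan–Harvey construction to the *boundary* of a bundle. Our items are points of a sparse random cube, where a set of constant density can be sensitive to only a tiny fraction of the coordinates. Our main technical result, Theorem 4, shows that sets whose boundaries are cheap for different agents are almost independent. Such sets cannot cover the cube unless one of them is almost all of it.

The plan of turning an integrality gap into hardness follows Manokaran et al. (2008) for Unique Games and Ene et al. (2013) for value queries. Theorem 4 uses a gradient estimate of the kind found in semigroup proofs of isoperimetric inequalities (Ledoux, 1994).

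To complete the picture, we show that the optimal robust factor for unrestricted $m$ is $\Theta(\log n)$ (Theorems 5 and 8). These two proofs are more routine. They adapt Nisan's covering argument and the greedy method for group budgets of Chekuri and Kumar (2004).

## 2 Robust Submodular Partitioning (Problem 2 when $\lambda=0$)

Notation: we write $[N]=\{1,\dots,N\}$, and $A_J=\bigcup_{z\in J}A_z$ for an indexed family of sets. A *cost function* is a normalized monotone submodular function. All our lower bounds reduce from the following result.

**Set disjointness** (Gronemeier, 2009). *Suppose $m$ parties hold sets $X_1,\dots,X_m\subseteq[N]$ that are promised either to be pairwise disjoint or to have an element common to all. Every randomized blackboard protocol that decides which case holds, with error at most $1/3$, uses $\Omega(N/m)$ bits.*

### 2.1 Hardness of SLB with a Fixed Number of Blocks

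**Theorem 1.** *For every $m\ge2$ and $\epsilon>0$ there is $c>0$ such that, for all large $n$, every protocol for SLB with factor $m-\epsilon$ uses at least $2^{n^c}$ bits.*

The hard functions are built in three steps.

**Cheap sets of coordinates.** The first step is a weighted form of the Balcan–Harvey construction.

**Lemma 2.** *Let $w$ be a nonnegative additive function on a finite set $G$, and let $K$ be a positive integer. Let $(A_z)_{z\in X}$ be subsets of $G$ with $w(A_y\cap A_z)\le 1/(4K)$ for $y\ne z$. Define*

$$
\Phi(Q,J)=|J|+w(Q\cup A_J)-\sum_{z\in J}w(A_z),\qquad
\psi(Q)=\min\Big\{K,\ \min_{J\subseteq X,\ |J|\le2K}\Phi(Q,J)\Big\}.
$$

*Then $\psi$ is a cost function, and:*

*(a) $\psi(A_z)\le1$ for every $z\in X$;*

*(b) if $\psi(Q)<K$, then some $J\subseteq X$ satisfies $|J|/2+w(Q\setminus A_J)\le\psi(Q)$.*

**The sparse cube.** Fix positive integers $q$, $\Lambda$ and $t\ge8\Lambda^2$. Put $D=t^{10}$, and let $s\ge2D$ be a multiple of $D$. Define

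$$
G=[s]\times\mathbb Z_q,\qquad p=\frac{D}{sq}\le\frac12,\qquad \nu(Q)=p|Q|\quad(Q\subseteq G).
$$

We call the second entry of an element of $G$ its *mark*. Let $\Omega=2^G$. Let $\mu$ be the distribution of a random $\omega\in\Omega$ that contains each element independently with probability $p$. Thus $\mathbb E|\omega|=\nu(G)=D$.

Let $N=\lfloor\exp(\Lambda^2s/(6D^2))\rfloor$. We fix sets $A_z=A'_z\times\mathbb Z_q$ for $z\in[N]$ such that

$$
\nu(A_z)=\Lambda,\qquad \nu(A_y\cap A_z)\le 2\Lambda^2/D\quad(y\ne z).\tag{1}
$$

To see that these exist, choose each $A'_z$ as an independent uniform subset of $[s]$ of size $\Lambda s/D$. By the Chernoff bound for the hypergeometric distribution, a given pair violates (1) with probability at most $\exp(-\Lambda^2s/(3D^2))\le N^{-2}$. A union bound over pairs finishes the argument.

For $X\subseteq[N]$, let $\psi_X$ be the function of Lemma 2 for the family $(A_z)_{z\in X}$, with

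$$
w=t^3\nu,\qquad K=t^6.
$$

The hypothesis of the lemma holds because $2\Lambda^2/t^7\le1/(4t^6)$.

**The boundary measure.** For $T\subseteq\Omega$ and $\omega\in\Omega$, define

$$
Q_T(\omega)=\{a\in G:\ \mathbf 1_T(\omega\cup\{a\})\ne\mathbf 1_T(\omega)\},\qquad
g_X(T)=\mathbb E_{\omega\sim\mu}\,\psi_X(Q_T(\omega)).
$$

For $o\in\mathbb Z_q$, let $\omega+o$ be the result of adding $o$ to every mark in $\omega$, and let $T+o=\{\omega+o:\omega\in T\}$.

**Lemma 3.** *The function $g_X$ is nonnegative and submodular on subsets of $\Omega$. It satisfies $g_X(\emptyset)=0$ and $g_X(T)=g_X(\Omega\setminus T)=g_X(T+o)$. If $z\in X$ and membership of $\omega$ in $T$ depends only on $\omega\cap A_z$, then $g_X(T)\le1$.*

So each $z\in X$ supplies cheap sets of constant measure. Many other sets are cheap too, and we do not need to classify them. The following property is enough.

**Theorem 4.** *Let $X_1,\dots,X_m\subseteq[N]$ be pairwise disjoint, let $C\ge1$, and suppose that $g_{X_i}(T_i)\le C$ for all $i$. Then*

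$$
\Big|\,\mu\Big(\bigcap_{i=1}^mT_i\Big)-\prod_{i=1}^m\mu(T_i)\Big|\le\frac{4Cm(\Lambda+m)}{t}.
$$

The error does not depend on $s$. We can therefore keep $D$ constant and let $s$ grow. Then $N=2^{\Omega(s)}$, while almost all of $\mu$ lies on the polynomially many points of

$$
\Omega_0=\{\omega\in\Omega:|\omega|\le2D\}.
$$

For SLB, the items are the points of $\Omega_0$. Agent $i$ pays $\min_{T\supseteq S}[\mu(T)+\eta\,g_{X_i}(T)]$ for a bundle $S$, where $\eta$ is small. If all the $X_i$ contain $z$, the agents split the items according to $\omega\cap A_z$, and each pays about $1/m$. If the $X_i$ are pairwise disjoint, Theorem 4 forces some agent to pay almost 1.

### 2.2 Hardness of SLB with Many Blocks

When $m$ is large, the blocks of a partition are themselves sparse, and Lemma 2 can be applied to them directly.

**Theorem 5.** *Let $m$ be large and $n=m^3$. Every protocol for SLB with factor less than $\lfloor\frac18\log_2m\rfloor$ uses $2^{\Omega(m)}$ bits.*

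Theorem 8 below matches this factor up to a constant.

## 3 General Submodular Partitioning (Problem 2 when $0\le\lambda\le1$)

For $y\in\mathbb R_+^m$, write $\|y\|_\lambda=(1-\lambda)\max_iy_i+\frac\lambda m\sum_iy_i$. The Lovász extension of a cost function $f$ is

$$
\tilde f(x)=\int_0^1f(\{v:x(v)>\theta\})\,d\theta .
$$

A *fractional partition* consists of vectors $x_1,\dots,x_m\in[0,1]^V$ that sum to the all-ones vector. Let $\mathrm{LP}$ be the minimum of $\|(\tilde f_i(x_i))_i\|_\lambda$ over fractional partitions. Let $\Gamma(m,\lambda)$ be the least number such that $\mathrm{OPT}\le\Gamma(m,\lambda)\,\mathrm{LP}$ on every instance with $m$ blocks. The rounding of Wei et al. shows that $\Gamma(m,\lambda)\le m$.

**Lifting.** The next theorem does not involve the objective. It produces instances in which the fractional cost vector is attainable in one case, and only integral cost vectors are attainable in the other.

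**Theorem 6.** *Let $h_1,\dots,h_m:2^U\to[0,1]$ be rational-valued cost functions, let $(x_i)$ be a rational fractional partition of $U$, and let $\epsilon>0$. There is $c>0$ such that the following holds for all large $n$. For some $N\ge2^{n^c}$, there are cost functions $f_{i,X}$ on $n$ items, indexed by $i\in[m]$ and $X\subseteq[N]$, with these properties.*

*(a) If $X_1,\dots,X_m$ have a common element, then some partition $(S_i)$ satisfies $f_{i,X_i}(S_i)\le\tilde h_i(x_i)+\epsilon$ for all $i$.*

*(b) If $X_1,\dots,X_m$ are pairwise disjoint, then for every partition $(S_i)$ there is a partition $(B_i)$ of $U$ with $f_{i,X_i}(S_i)\ge h_i(B_i)-\epsilon$ for all $i$.*

*The values of these functions lie in $[0,1]$ and have a common denominator of $O(n\log n)$ bits.*

**LevelRound.** The integrality gap can be attained with value queries alone.

1. Compute an optimal fractional partition $(x_i)$.
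2. For each $i$ and $v$, query $b_i(v)=f_i(\{v':x_i(v')\ge x_i(v)\})$.
3. Output an optimal partition for the costs $h_i(S)=\max_{v\in S}b_i(v)$, where $h_i(\emptyset)=0$.

**Theorem 7.** *Fix $m\ge2$ and $\lambda$.*

*(a) LevelRound has factor $\Gamma(m,\lambda)$ and uses polynomial communication.*

*(b) For every $\epsilon>0$ there is $c>0$ such that, for all large $n$, every protocol with factor $\Gamma(m,\lambda)-\epsilon$ uses at least $2^{n^c}$ bits.*

*(c) $\Gamma(m,0)=m$, $\ \Gamma(m,1)=m/2$, and $\Gamma(2,\lambda)=2-\lambda$.*

The proof of (b) applies equally to any other monotone norm of the cost vector, with the corresponding integrality gap.

**BudgetGreed.** When $m$ is large, the agents can make real use of knowing their functions. Given a budget $\tau$ for each block and a total budget $W$, they start with $R=V$ and run $L=\lfloor\log_{4/3}n\rfloor+1$ rounds of the following form.

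1. Set $r=|R|$.
2. For $i=1,\dots,m$ in turn, agent $i$ announces a set $S\subseteq R$ that maximizes $|S|-rf_i(S)/(2W)$ subject to $f_i(S)\le\tau$. This set is added to block $i$ and removed from $R$.

The agents try all powers of two between $1$ and $2\sum_if_i(V)$ for both $\tau$ and $W$, and keep the best run that ends with $R=\emptyset$. In the special case where every item costs zero for some agent, they simply give each item to such an agent.

**Theorem 8.** *For all $m$ and $\lambda$, BudgetGreed has factor $4L=O(\log n)$ and uses $\mathrm{poly}(n,m)$ bits.*

## 4 Conclusions

With a fixed number of agents, full knowledge of one's own cost function does not improve the approximation factor for Problem 2. For every mixture of the robust and average objectives, the Lovász relaxation is as good as any protocol with polynomial communication. With many agents, the same knowledge lowers the robust factor from polynomial to logarithmic.

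Two questions remain. First, our exponent $c$ decays rapidly with $m$, and we do not know whether the optimal factor for SLB is $\Theta(\min\{m,\log n\})$ throughout the range between Theorems 1 and 5. Second, we do not know whether the bound $2^{n^c}$ can be raised to $2^{\Omega(n)}$.

## Appendix

### Proof for Theorem 1

This is Theorem 7(b) with $\lambda=0$, since $\Gamma(m,0)=m$ by Theorem 7(c). None of the proofs below uses Theorem 1. ∎

### Proof for Lemma 2

For $|J|\le4K$, the Bonferroni inequality gives

$$
\sum_{z\in J}w(A_z)-w(A_J)\le\binom{|J|}{2}\frac1{4K}\le\frac{|J|}2 .
$$

Hence

$$
\Phi(Q,J)\ge|J|/2+w(Q\setminus A_J)\qquad\text{whenever }|J|\le4K.\tag{2}
$$

This proves (b). Together with $\Phi(\emptyset,\emptyset)=0$, it also gives $\psi(\emptyset)=0$. Part (a) holds because $\Phi(A_z,\{z\})=1$. The function $\psi$ is monotone because $\Phi$ is monotone in $Q$.

By (2), $\Phi(Q,J)>K$ when $2K<|J|\le4K$. Therefore $\psi(Q)\le\Phi(Q,J)$ for every $J\subseteq X$ with $|J|\le4K$.

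To prove submodularity, take $Q,Q'\subseteq G$. If $\psi(Q)=K$, then $\psi(Q\cup Q')\le\psi(Q)$ and $\psi(Q\cap Q')\le\psi(Q')$, which suffices. The case $\psi(Q')=K$ is symmetric.

Otherwise the two values are attained by sets $J,J'$ of size at most $2K$. Put $Y=Q\cup A_J$ and $Y'=Q'\cup A_{J'}$. Then

$$
(Q\cup Q')\cup A_{J\cup J'}=Y\cup Y',\qquad (Q\cap Q')\cup A_{J\cap J'}\subseteq Y\cap Y'.
$$

The remaining terms of $\Phi$ are additive in $J$, and $|J\cup J'|\le4K$. So

$$
\psi(Q)+\psi(Q')\ge\Phi(Q\cup Q',J\cup J')+\Phi(Q\cap Q',J\cap J')\ge\psi(Q\cup Q')+\psi(Q\cap Q').\qquad∎
$$

### Proof for Lemma 3

Fix $\omega$. Define $e(T)=0$ if $\omega\in T$, and $e(T)=\psi_X(\{a:\omega\cup\{a\}\in T\})$ otherwise. We check that $e(T)+e(T')\ge e(T\cup T')+e(T\cap T')$.

- If $\omega$ lies in neither set, this is the submodularity of $\psi_X$.
- If $\omega$ lies in exactly one, say $T$, then $e(T)=e(T\cup T')=0$, and $e(T\cap T')\le e(T')$ by monotonicity.
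- If $\omega$ lies in both, all four terms vanish.

Thus $e$ is submodular, and so is $T\mapsto e(\Omega\setminus T)$. Their sum is $\psi_X(Q_T(\omega))$. Averaging over $\omega$ shows that $g_X$ is submodular.

Nonnegativity, $g_X(\emptyset)=0$ and invariance under complement are immediate from the definition. Shifting the marks preserves $\mu$, $\nu$ and every $A_z$, so it preserves $g_X$. Finally, if $T$ depends only on $\omega\cap A_z$, then $Q_T(\omega)\subseteq A_z$ for every $\omega$, and Lemma 2(a) applies. ∎

### Proof for Theorem 4

Fix $i$, and let $F=\mathbf 1_{T_i}$ and $H=\prod_{j<i}\mathbf 1_{T_j}$. We show that

$$
|\mathrm{Cov}(F,H)|\le 4C(\Lambda+m)/t.\tag{3}
$$

The theorem then follows by telescoping over $i$.

Write $Q_j(\omega)=Q_{T_j}(\omega)$ and $\kappa_j(\omega)=\psi_{X_j}(Q_j(\omega))$, so that $\mathbb E\kappa_j\le C$. At any point where $\kappa_j<K$, Lemma 2(b) gives $J\subseteq X_j$ with $|J|/2+t^3\nu(Q_j\setminus A_J)\le\kappa_j$. In particular,

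$$
|J|\le2\kappa_j,\qquad \nu(Q_j\setminus A_J)\le\kappa_j/t^3,\qquad \nu(Q_j)\le\Lambda|J|+\nu(Q_j\setminus A_J)\le2\Lambda\kappa_j.\tag{4}
$$

**Step 1: a covariance formula.** Let $\partial_aF(\omega)=F(\omega\cup\{a\})-F(\omega\setminus\{a\})$. For $\rho\in[0,1)$, draw $\omega\sim\mu$. Form $\omega'$ by keeping each coordinate of $\omega$ with probability $\rho$ and resampling it otherwise, independently across coordinates. Then $\omega'\sim\mu$.

Let $(\chi_I)_{I\subseteq G}$ be the orthonormal Fourier basis for $\mu$. We have

$$
\sqrt{p(1-p)}\,\partial_aF=\sum_{I\ni a}\hat F(I)\chi_{I\setminus\{a\}},\qquad \mathbb E[\chi_I(\omega)\chi_{I'}(\omega')]=\rho^{|I|}\,\mathbf 1[I=I'].
$$

Consequently,

$$
p(1-p)\sum_a\mathbb E[\partial_aF(\omega)\,\partial_aH(\omega')]=\sum_{I\ne\emptyset}|I|\rho^{|I|-1}\hat F(I)\hat H(I).
$$

The integral of the right side over $\rho\in[0,1)$ is $\mathrm{Cov}(F,H)$.

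The product $\partial_aF(\omega)\partial_aH(\omega')$ does not depend on coordinate $a$ of $\omega$ or of $\omega'$. We may therefore replace the factor $1-p$ by $\mathbf 1[a\notin\omega]$ inside the expectation. Also, $\mathbf 1[a\notin\omega]\,|\partial_aF(\omega)|=\mathbf 1[a\in Q_i(\omega)]$. Setting $d_a(\omega)=\mathbb E[\partial_aH(\omega')\mid\omega]$, we obtain

$$
|\mathrm{Cov}(F,H)|\le\int_0^1\mathbb E\,Z_\rho(\omega)\,d\rho,\qquad\text{where}\quad Z_\rho(\omega)=p\sum_{a\in Q_i(\omega)}|d_a(\omega)|.\tag{5}
$$

**Step 2: two bounds on $Z_\rho$.** Condition on $\omega$. The coordinates of $\omega'$ are then independent, and each $a\notin\omega$ belongs to $\omega'$ with probability $r=(1-\rho)p\le1/2$.

The variables $(\mathbf 1[a\in\omega']-r)/\sqrt{r(1-r)}$, for $a\notin\omega$, are orthonormal and have mean zero. Their inner products with $H(\omega')$ are $\sqrt{r(1-r)}\,d_a$. By Bessel's inequality,

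$$
r(1-r)\sum_{a\notin\omega}d_a^2\le\mathrm{Var}(H(\omega')\mid\omega)\le\tfrac14 .
$$

Hence $p\sum_{a\notin\omega}d_a^2\le1/(2(1-\rho))$. Since $Q_i(\omega)$ is disjoint from $\omega$, Cauchy–Schwarz gives

$$
Z_\rho(\omega)\le\sqrt{\frac{\nu(Q_i(\omega))}{2(1-\rho)}}.\tag{6}
$$

For the second bound, let $a\notin\omega$. The event $a\notin\omega'$ has conditional probability at least $1/2$ and is conditionally independent of $\partial_aH(\omega')$. If it occurs and $\partial_aH(\omega')\ne0$, then $a\in Q_j(\omega')$ for some $j<i$. Hence $|d_a|\le2\sum_{j<i}\Pr[a\in Q_j(\omega')\mid\omega]$, and

$$
Z_\rho(\omega)\le2\sum_{j<i}\mathbb E\big[\nu(Q_i(\omega)\cap Q_j(\omega'))\ \big|\ \omega\big].\tag{7}
$$

**Step 3: points with $\kappa_i(\omega)>t^2$.** If $\kappa_i<K$, then (4) gives

$$
\sqrt{\nu(Q_i)}\le\sqrt{2\Lambda\kappa_i}\le\sqrt{2\Lambda}\,\kappa_i/t.
$$

If $\kappa_i=K$, then $\sqrt{\nu(Q_i)}\le\sqrt D=t^5=\kappa_i/t$, so the same final bound holds.

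Now use (6) and $\int_0^1(2(1-\rho))^{-1/2}d\rho=\sqrt2$. These points contribute at most $2\sqrt\Lambda\,C/t$ to (5).

**Step 4: points with $\kappa_i(\omega)\le t^2$.** Fix $j<i$ and $\omega'$, and put $\kappa'=\kappa_j(\omega')$. We claim that

$$
\nu(Q_i(\omega)\cap Q_j(\omega'))\le(1+\kappa')/t.\tag{8}
$$

If $\kappa'=K$, then by (4) the left side is at most $\nu(Q_i(\omega))\le2\Lambda t^2\le t^3\le\kappa'/t$.

Otherwise, take $J\subseteq X_i$ for $Q_i(\omega)$ and $J'\subseteq X_j$ for $Q_j(\omega')$ as in (4). These index sets are disjoint, because $X_i\cap X_j=\emptyset$. By (1) and (4), the left side of (8) is at most

$$
|J||J'|\frac{2\Lambda^2}{D}+\frac{t^2}{t^3}+\frac{\kappa'}{t^3}\ \le\ \frac1t+\kappa'\Big(\frac{8\Lambda^2}{t^8}+\frac1{t^3}\Big)\ \le\ \frac{1+\kappa'}t .
$$

This proves (8). Since $\omega'\sim\mu$, we have $\mathbb E[1+\kappa']\le2C$. By (7), these points contribute at most $4Cm/t$ to (5).

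Adding the contributions from Steps 3 and 4 gives (3). ∎

### Proof for Theorem 5

Let $K=\lfloor\frac18\log_2m\rfloor$ and $N=\lfloor2^{m/10}\rfloor$. For each $z\in[N]$, form a partition $(A_{1,z},\dots,A_{m,z})$ of $V$ by placing each item in a uniformly random block. All choices are independent. For large $m$, the following two properties hold together with positive probability.

1. $|A_{i,y}\cap A_{i,z}|\le2m$ for all $i$ and all $y\ne z$.
2. For all pairwise disjoint $J_1,\dots,J_m\subseteq[N]$ of size at most $2K$ each, at least $m^{5/2}/2$ items lie outside $\bigcup_i\bigcup_{z\in J_i}A_{i,z}$.

For property 1, each intersection has mean $m$. By the Chernoff bound, the failure probability is at most $mN^2e^{-m/3}=o(1)$.

For property 2, fix the sets $J_i$. Because they are disjoint, each item lies outside the union with probability at least $(1-1/m)^{2Km}\ge2^{-4K}\ge m^{-1/2}$, independently of the other items. So this choice fails with probability at most $\exp(-m^{5/2}/8)$. There are at most $(N+1)^{2Km}=\exp(O(m^2\log m))$ choices.

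Fix partitions with both properties. Given $X_i\subseteq[N]$, let $f_i$ be the function of Lemma 2 for the family $(A_{i,z})_{z\in X_i}$, with $w(Q)=|Q|/(8Km)$. Property 1 supplies the hypothesis of the lemma.

If all the $X_i$ contain $z$, then the partition $(A_{i,z})_i$ has value at most 1.

Now let the $X_i$ be pairwise disjoint, and suppose that some partition has value less than $K$. By Lemma 2(b), block $i$ is covered, apart from fewer than $8K^2m$ items, by at most $2K$ sets $A_{i,z}$ with $z\in X_i$. Fewer than $8K^2m^2$ items are then uncovered in total. For large $m$ this contradicts property 2.

So a protocol with factor less than $K$, followed by each agent announcing its cost, decides set disjointness. It must use $\Omega(N/m)-\mathrm{poly}(m)=2^{\Omega(m)}$ bits. ∎

### Proof for Theorem 6

**Parameters.** We may assume that $U\neq\emptyset$ and that $\epsilon\le1$ is rational. Put $\delta=\epsilon/|U|$, $\eta=\delta/2$ and $C=1/\eta$. We choose the parameters of Section 2.1 in the following order.

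1. Let $q$ be a common denominator of the numbers $x_i(u)$.
2. Choose $\Lambda$ so that $q$ independent Poisson variables of mean $\Lambda/q$ are pairwise distinct with probability greater than $1-\epsilon/2$. This is possible because the largest atom of a Poisson distribution tends to zero as its mean grows.
3. Choose $t\ge8\Lambda^2$ so that $4Cm(\Lambda+m)/t+t^{-10}\le\delta^m$.
4. Let $s$ be the largest multiple of $D=t^{10}$ with $|U|(sq+1)^{2D}\le n$.

Only $s$ depends on $n$, and $s=\Theta(n^{1/(2D)})$. Thus $N=2^{\Omega(s)}\ge2^{n^c}$ for large $n$, with $c=1/(3D)$.

The item set is $V=U\times\Omega_0$, which has at most $n$ elements. We pad it to size $n$ with items that every function ignores.

**The functions.** For $T\subseteq U\times\Omega$, write

$$
T_\omega=\{u:(u,\omega)\in T\},\qquad T^u=\{\omega:(u,\omega)\in T\}.
$$

Let $o_i(u)=q\sum_{j<i}x_j(u)$. Define a bijection of $V$ by $\pi_i(u,\omega)=(u,\omega-o_i(u))$. Set

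$$
E_{i,X}(T)=\mathbb E_{\omega\sim\mu}\,h_i(T_\omega)+\eta\sum_{u\in U}g_X(T^u),\qquad
f_{i,X}(S)=\min_{\pi_i(S)\subseteq T\subseteq U\times\Omega}E_{i,X}(T).
$$

By Lemma 3, $E_{i,X}$ is nonnegative and submodular, and it vanishes on $\emptyset$. So $f_{i,X}$ is normalized, and it is monotone by definition. If $T$ and $T'$ are minimizers for $S$ and $S'$, then $T\cup T'$ and $T\cap T'$ are feasible for $S\cup S'$ and $S\cap S'$. Hence $f_{i,X}$ is submodular. Taking $T=U\times\Omega$ shows that $f_{i,X}\le1$.

The probabilities under $\mu$ are multiples of $(sq)^{-sq}$, and the values of $\psi_X$ are multiples of $1/(sq)$. Since $sq\le n$, the claim about denominators follows.

**Part (a).** Let $z$ belong to every $X_i$. For each mark, count the elements of $\omega\cap A_z$ that carry it. Let $\ell(\omega)\in\{0,\dots,q-1\}$ be the least mark with the maximum count. Let $\mathrm{Tie}$ be the event that several marks attain the maximum.

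The $q$ counts are independent binomial variables, and they converge to Poisson variables of mean $\Lambda/q$ as $s\to\infty$. So $\mu(\mathrm{Tie})\le\epsilon/2$ for large $n$.

The event $\mathrm{Tie}$ is invariant under shifts, and outside it $\ell(\omega+o)\equiv\ell(\omega)+o\pmod q$. In particular, $\ell$ is uniform conditional on the complement of $\mathrm{Tie}$.

Put the item $(u,\omega)$ in $S_i$ when

$$
o_i(u)\le\ell(\omega)<o_i(u)+qx_i(u).
$$

This defines a partition, because $\sum_ix_i(u)=1$. The set

$$
T=\{(u,\omega)\in U\times\Omega:\ \omega\in\mathrm{Tie}\ \text{ or }\ \ell(\omega)<qx_i(u)\}
$$

contains $\pi_i(S_i)$. Each $T^u$ depends only on $\omega\cap A_z$, so $g_{X_i}(T^u)\le1$ by Lemma 3. Therefore

$$
f_{i,X_i}(S_i)\le\mu(\mathrm{Tie})+\frac1q\sum_{l=0}^{q-1}h_i(\{u:x_i(u)>l/q\})+\eta|U|\le\tilde h_i(x_i)+\epsilon .
$$

**Part (b).** Let $(S_i)$ be any partition, and let $T_i$ attain the minimum defining $f_{i,X_i}(S_i)$. This minimum is at most 1, so $g_{X_i}(T_i^u)\le C$ for every $u$.

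Fix $u$, and put $Y_i=\Omega\setminus(T_i^u+o_i(u))$. By Lemma 3, $g_{X_i}(Y_i)\le C$.

For each $\omega\in\Omega_0$, the item $(u,\omega)$ lies in some $S_i$, and then $\omega\notin Y_i$. So $\bigcap_iY_i$ is disjoint from $\Omega_0$. The size $|\omega|$ has mean $D$ and variance at most $D$, so Chebyshev's inequality gives $\mu(\bigcap_iY_i)\le1/D$. By Theorem 4,

$$
\prod_{i=1}^m\mu(Y_i)\le\frac1D+\frac{4Cm(\Lambda+m)}t\le\delta^m .
$$

Hence some $i$ has $\mu(Y_i)\le\delta$, which means that $\mu(T_i^u)\ge1-\delta$. Put $u$ in $B_i$ for one such $i$.

Doing this for every $u$ defines a partition of $U$. By a union bound, $(T_i)_\omega\supseteq B_i$ with probability at least $1-\delta|U|=1-\epsilon$. Therefore

$$
f_{i,X_i}(S_i)\ge\mathbb E\,h_i((T_i)_\omega)\ge(1-\epsilon)h_i(B_i)\ge h_i(B_i)-\epsilon .\qquad∎
$$

### Proof for Theorem 7

**Part (a).** The relaxation is a linear program whose constraints can be separated by Edmonds' greedy algorithm. The ellipsoid method therefore finds a rational optimal solution with polynomially many value queries (Grötschel et al., 1988). Step 2 makes $mn$ further queries, and Step 3 makes none.

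Each $h_i$ is a cost function. A nonempty set $S$ is contained in $\{v':x_i(v')\ge x_i(v)\}$, where $v$ minimizes $x_i$ over $S$. So $h_i\ge f_i$. Moreover, $h_i$ and $f_i$ agree on every level set $\{v:x_i(v)>\theta\}$, so $\tilde h_i(x_i)=\tilde f_i(x_i)$. The value of the output under $f$ is thus at most

$$
\mathrm{OPT}(h)\le\Gamma(m,\lambda)\,\mathrm{LP}(h)\le\Gamma(m,\lambda)\,\mathrm{LP}(f)\le\Gamma(m,\lambda)\,\mathrm{OPT}(f).
$$

**Part (b).** Put $\alpha=\Gamma(m,\lambda)-\epsilon$. We may assume $\alpha\ge1$, since otherwise no such protocol exists. Choose an instance $h$ with $\mathrm{OPT}(h)>\alpha\,\mathrm{LP}(h)$, scaled to take values in $[0,1]$. Let $(x_i)$ be a rational optimal fractional partition for it. Choose $\epsilon'>0$ with

$$
\alpha\,(\mathrm{LP}(h)+\epsilon')<\mathrm{OPT}(h)-\epsilon',
$$

and apply Theorem 6 with $\epsilon'$.

Given a disjointness instance $(X_i)$, agent $i$ uses the cost $f_{i,X_i}$. The agents run the protocol and then announce the costs of their blocks.

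The norm $\|\cdot\|_\lambda$ is monotone, and the all-ones vector has norm 1. So if the $X_i$ have a common element, the optimum is at most $\mathrm{LP}(h)+\epsilon'$. With probability at least $2/3$, the output then has value less than $\mathrm{OPT}(h)-\epsilon'$. If the $X_i$ are pairwise disjoint, every partition has value at least $\mathrm{OPT}(h)-\epsilon'$.

This decides set disjointness, so the protocol uses $\Omega(2^{n^c}/m)-\mathrm{poly}(n)$ bits. Decreasing $c$ gives the stated bound.

**Part (c).** Take one item that costs 1 for every agent. Then $\mathrm{OPT}=1-\lambda+\lambda/m$ and $\mathrm{LP}=1/m$. Hence

$$
\Gamma(m,\lambda)\ge m-\lambda(m-1).
$$

With the upper bound $m$ of Wei et al., this gives $\Gamma(m,0)=m$. The equality $\Gamma(m,1)=m/2$ is due to Mizutani (2025, Theorems 1.1 and 1.3).

For $m=2$ and $y\in\mathbb R^2_+$, we have

$$
\frac{y_1+y_2}2\le\|y\|_\lambda\le(2-\lambda)\,\frac{y_1+y_2}2 .
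$$

So $\Gamma(2,\lambda)\le(2-\lambda)\,\Gamma(2,1)=2-\lambda$, which matches the one-item instance. ∎

### Proof for Theorem 8

If every item costs zero for some agent, the output has value zero by subadditivity. Otherwise, let $(O_i)$ be an optimal partition, with largest cost $\tau^*\ge1$ and total cost $W^*\ge1$. Consider a run with $\tau^*\le\tau\le2\tau^*$ and $W^*\le W\le2W^*$.

Take a round that starts with $r>0$ items. Let $P_i$ be the set chosen by agent $i$, and let $R'$ be the set of items left at the end of the round. Agent $i$ could have chosen $O_i\cap R'$. Hence

$$
r-|R'|=\sum_i|P_i|\ge\sum_i\Big(|O_i\cap R'|-\frac{rf_i(O_i)}{2W}\Big)\ge|R'|-\frac r2 .
$$

So $|R'|\le3r/4$, and no items remain after $L$ rounds.

Agent $i$ could also have chosen $\emptyset$, so $rf_i(P_i)/(2W)\le|P_i|$. Summing over $i$ gives $\sum_if_i(P_i)\le2W$.

By subadditivity over the rounds, the final partition has largest cost at most $L\tau\le2L\tau^*$ and total cost at most $2LW\le4LW^*$. Its value is therefore at most $4L\cdot\mathrm{OPT}$. There are polynomially many pairs $(\tau,W)$. Each run uses $O(Lmn)$ bits, plus the announcement of $m$ costs. ∎

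## References

M.-F. Balcan and N. J. A. Harvey. Submodular functions: learnability, structure, and optimization. *SIAM Journal on Computing*, 2018.

C. Chekuri and A. Ene. Submodular cost allocation problem and applications. *ICALP*, 2011.

C. Chekuri and A. Kumar. Maximum coverage problem with group budget constraints and applications. *APPROX*, 2004.

S. Dobzinski and J. Vondrák. On the hardness of welfare maximization in combinatorial auctions with submodular valuations. arXiv:1202.2792, 2012.

A. Ene, J. Vondrák and Y. Wu. Local distribution and the symmetry gap: approximability of multiway partitioning problems. *SODA*, 2013.

U. Feige and J. Vondrák. The submodular welfare problem with demand queries. *Theory of Computing*, 2010.

A. Gronemeier. Asymptotically optimal lower bounds on the NIH-multi-party information complexity of the AND-function and disjointness. *STACS*, 2009.

M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

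M. Ledoux. A simple analytic proof of an inequality by P. Buser. *Proceedings of the AMS*, 1994.

R. Manokaran, J. Naor, P. Raghavendra and R. Schwartz. SDP gaps and UGC hardness for multiway cut, 0-extension, and metric labeling. *STOC*, 2008.

V. Mirrokni, M. Schapira and J. Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. *EC*, 2008.

R. Mizutani. An approximation algorithm for monotone submodular cost allocation. arXiv:2511.00470, 2025.

N. Nisan. The communication complexity of approximate set packing and covering. *ICALP*, 2002.

B. Plaut and T. Roughgarden. Communication complexity of discrete fair division. arXiv:1711.04066, 2017.

Z. Svitkina and L. Fleischer. Submodular approximation: sampling-based algorithms and lower bounds. *FOCS*, 2008. arXiv:0805.1071.

Z. Svitkina and É. Tardos. Facility location with hierarchical facility costs. *ACM Transactions on Algorithms*, 2010.

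K. Wei, R. Iyer, S. Wang, W. Bai and J. Bilmes. Mixed robust/average submodular partitioning: fast algorithms, guarantees, and applications to parallel machine learning and multi-label image segmentation. arXiv:1510.08865, 2015.
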